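\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\PoA}{\mathsf{PoA}}
\newcommand{\SC}{\mathsf{SC}}
\newcommand{\SO}{\widetilde{\mathsf{SC}}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Osc}{\mathsf{Osc}}
\newcommand{\R}{\mathbb R}
\newcommand{\ee}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\routes}{\mathcal P}
\newcommand{\mix}{\mathcal M}

\title{Peaks of the Price-of-Anarchy Function\\ in Routing Games with Polynomial Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

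\begin{document}
\maketitle

\begin{abstract}
We study where, and how many times, the price of anarchy of a nonatomic routing game rises above $1$ as the demand varies. The network has $m$ edges and $H$ commodities, possibly with restricted sets of routes. The costs are polynomials with nonnegative coefficients and fixed maximum degree $d$.
For arbitrary demand vectors, we prove that the price of anarchy is close to $1$ unless the social cost is close, on a logarithmic scale, to one of $O(m^2)$ critical values that do not depend on the topology. A refinement shows that in each network the price of anarchy is $1+O(T^{-1/d^2})$ at total demand $T$, uniformly over demand patterns, and that this exponent is optimal.
Under proportional demand there can be exponentially many phase transitions, yet we prove that the total variation of the price of anarchy is polynomial in $m$, whatever the coefficients. Its worst case is $\Theta(m\min\{m,H\})$ for affine, quadratic, and BPR costs, and $\Theta(m^{3/2})$ for cubic costs with one commodity. For one commodity and any fixed set of degrees, the worst case is governed by the longest monotone path in an arrangement of lines whose slopes are those degrees, and is therefore subquadratic.
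\end{abstract}

\section{Introduction}

In a nonatomic routing game, a continuum of travelers crosses a congested network, and each of them takes a fastest route between the endpoints of an origin-destination (OD) pair, also called a commodity. The resulting Wardrop equilibrium usually has a larger total travel time than a centrally planned flow. The ratio of the two is the price of anarchy (PoA). Classical theorems bound this ratio by its value in a worst network at a worst demand. A real network, however, faces a whole range of demands, and a planner needs to know in which parts of this range coordination is worthwhile.

Computations on city networks show a recurring profile. As the demand grows, the PoA leaves the value $1$, passes through several peaks, and returns to $1$ \citep{YGJ08,OCW16}. Two features of this profile have been explained. Limit theorems account for its two ends \citep{CCMS20,WMCX21}. Its kinks come from phase transitions, at which the set of fastest routes changes, and \citet{CDS23} proved that under proportional demand an expansion of this set bends the curve downward, whereas a contraction bends it upward.

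These results do not say where the peaks lie or how many there are. Counting phase transitions is of little help, because their number can be exponential in the size of the network, even with one OD pair and affine costs \citep{KW22,CDS24}. This paper addresses both questions for polynomial costs.

\subsection{Our Results}

We work in the constrained model of \citet{CDS23}, in which each OD pair has its own set of feasible routes. There are $m$ edges and $H$ OD pairs. The costs are polynomials with nonnegative coefficients, whose monomials have degrees in a fixed set $J$, with $k=|J|\ge2$ and $d=\max J$. For instance, Bureau of Public Roads (BPR) costs with a common exponent correspond to $J=\{0,d\}$.

We first locate the inefficiency. Two monomials of different degrees take the same value at exactly one positive load. We call the product of this load and this value a \emph{critical cost}. Theorem~\ref{th:location} is an explicit inequality, valid for every demand vector, which shows that the PoA is near $1$ unless the equilibrium social cost is near a critical cost. The topology and the number of OD pairs do not appear in it. A refinement, Theorem~\ref{th:rate}, gives the optimal rate of convergence in heavy traffic with no assumption on how the demand is shared among the OD pairs: in each network, $\PoA=1+O(T^{-1/d^2})$, where $T$ is the total demand.

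We then count the peaks when the demands vary proportionally. Our main result, Theorem~\ref{th:main}, bounds the total variation of the PoA over the entire range of demands, uniformly in the coefficients of the costs and in the proportions between OD pairs. The worst cases are as follows, with constants that depend only on $J$.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|c|c}
Costs & $H=1$ & $H\ge m$\\\hline
$k\le3$ (affine, BPR, quadratic) & $\Theta(m)$ & $\Theta(m^2)$\\
$k=4$ (cubic) & $\Theta(m^{3/2})$ & $\Theta(m^2)$\\
$k\ge5$ & $\Omega(m^{3/2})$ and $O(m^{2-1/F_{k-1}})$ & $\Theta(m^2)$
\end{tabular}
\end{center}

Here $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers. For $k\le3$ the order is $\Theta(m\min\{m,H\})$ for every $H$. The same orders hold for the number of peaks of a small fixed height. Thus the exponentially many phase transitions can produce only polynomially many visible peaks.

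The exponents come from discrete geometry. On logarithmic axes a monomial is a line whose slope is its degree. We show that, for every $J$, the worst case for one OD pair is the maximum number of turns of a monotone path in an arrangement of lines with slopes in $J$, up to constant factors in this number and in the number of lines. For $k\ge5$ we do not determine the order of this geometric quantity.

\subsection{Related Work}

The equilibrium concept goes back to \citet{War52}, its variational form to \citet{BMW56}, and the PoA to \citet{KP99}. \citet{RT02} and \citet{Rou03} found the worst value of the PoA for affine and for polynomial costs, and showed that two parallel links attain it. Theorem~\ref{th:location} shows that two-link networks also determine at which levels of the social cost any network can be inefficient.

The limits in light and heavy traffic were studied by \citet{CCS19,CCMS20}. For polynomial costs, the second paper gives rates of convergence when each OD pair keeps a positive share of the demand. It also exhibits nonpolynomial costs for which the PoA oscillates forever, so that a bound on the total variation requires some restriction on the costs. \citet{WMX18} and \citet{WMCX21} proved convergence in heavy traffic for arbitrary demand patterns, by decomposing a game asymptotically into limit games. \citet{WMCX21} also obtained the rate $O(T^{-d})$ for BPR costs. We know of no earlier rate for general polynomials under arbitrary demand patterns. Our lower bounds use limit games in a similar spirit.

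For intermediate demands, \citet{EFO10} and \citet{TK20} bounded the effect of scaling the demand by a given factor, and \citet{WM23} proved pointwise H\"older continuity of the PoA. For affine costs and one OD pair, \citet{CDS24} showed that the PoA has no interior peak between consecutive phase transitions. \citet{Dam26} showed that their description of its shape does not extend to quartic BPR costs. \citet{CDS23} proved a version of the conjecture of \citet{OCW16} on the direction of the kinks, and \citet{WSW26} studied differentiability over the whole demand space. None of these results gives a polynomial bound on the total variation that is independent of the coefficients.

Monotone paths in arrangements of $n$ lines appear in \citet{EG89}. Paths with $\Omega(n^{3/2})$ turns were constructed by Sharir, paths with $\Omega(n^{5/3})$ turns by \citet{Mat91}, and paths with $n^{2-o(1)}$ turns by \citet{BRSSS04}. The upper bound for a bounded number of slopes is due to \citet{Dum05}. Our cubic example implements Sharir's idea of crossing thin bundles of lines in a small network. We also use the max--min representation of piecewise affine functions \citep{Ovc02}, conformal decompositions \citep{Roc69}, and the passage from polynomials to piecewise affine functions by exponential scaling of the coefficients \citep{Vir01}.

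\subsection{Organization of the paper}

Section~\ref{se:model} describes the model. Section~\ref{se:location} locates the inefficient demands and derives the rate in heavy traffic. Section~\ref{se:oscillation} states the bounds on the oscillations of the PoA, which are proved in Section~\ref{se:proof}. Appendix~\ref{se:missing} proves two known lemmas for completeness, and Appendix~\ref{se:symbols} lists the main symbols.

\section{Network games with variable demand}\label{se:model}

Consider a directed multigraph with $m$ edges and $H$ OD pairs. Each OD pair $h$ has a nonempty set $\routes^{(h)}$ of simple paths from its origin to its destination, called \emph{routes}. We write $\routes$ for the disjoint union of these sets. The network is \emph{unconstrained} if each $\routes^{(h)}$ contains all the simple paths between its endpoints.

Throughout the paper, $J$ is a finite set of nonnegative integers, with $k=|J|\ge2$ and $d=\max J$. The letters $c$ and $C$ without subscripts denote positive constants that depend only on $J$ and may change from line to line.

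\begin{definition}
A \emph{routing game structure of type $J$} is a network as above with edge costs
\[
c_e(x)=\sum_{j\in J}a_{e,j}\,x^j,\qquad a_{e,j}\ge0,
\]
such that every route contains an edge whose cost is not identically zero.
\end{definition}

It is convenient to treat the monomials separately. A \emph{term} is a pair $u=(e,j)$ with $a_{e,j}>0$. It has degree $j_u=j$ and coefficient $a_u=a_{e,j}$. We write $u\in p$ if the route $p$ contains $e$, and $x_u=x_e$ for any vector $x$ indexed by the edges. There are at most $km$ terms.

A \emph{demand} is a nonzero vector $\mu\in\R_+^H$, with total $|\mu|=\sum_h\mu^{(h)}$. A flow $f\in\R_+^{\routes}$ is feasible if $\sum_{p\in\routes^{(h)}}f_p=\mu^{(h)}$ for all $h$. It induces the loads $x_e=\sum_{p\ni e}f_p$, and $\mathcal X_\mu$ denotes the set of load vectors so obtained. The \emph{social cost} and the \emph{potential} are
\[
\SC(x)=\sum_u a_ux_u^{j_u+1},\qquad \Phi(x)=\sum_u\frac{a_ux_u^{j_u+1}}{j_u+1}.
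\]

\subsection{Equilibria and price of anarchy}

The cost of a route is $c_p(x)=\sum_{e\in p}c_e(x_e)$. A feasible flow is a \emph{Wardrop equilibrium} if every $p\in\routes^{(h)}$ with $f_p>0$ has the cost $\lambda^{(h)}=\min_{q\in\routes^{(h)}}c_q(x)$. The equilibrium loads are the minimizers of $\Phi$ on $\mathcal X_\mu$ \citep{BMW56}, and they all have the same social cost $\SC^*(\mu)=\sum_h\mu^{(h)}\lambda^{(h)}>0$. We set
\[
V(\mu)=\min_{x\in\mathcal X_\mu}\Phi(x),\qquad \SO(\mu)=\min_{x\in\mathcal X_\mu}\SC(x),\qquad \PoA(\mu)=\frac{\SC^*(\mu)}{\SO(\mu)}.
\]
The following standard facts are proved in Appendix~\ref{se:missing}.

\begin{lemma}\label{le:basic}
In a routing game structure of type $J$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $V\le\SO\le\SC^*\le(d+1)V$. In particular, $1\le\PoA\le d+1$.
\item $\SO$ is the function $V$ of the \emph{marginal game}, the structure of type $J$ with coefficients $(j+1)a_{e,j}$.
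\item For each demand $r$, the map $t\mapsto V(tr)$ is convex and $\mathcal C^1$ on $(0,\infty)$, with derivative $\SC^*(tr)/t$.
\end{enumerate}
\end{lemma}

\section{Location of the inefficient demands}\label{se:location}

In this section the demand vector is arbitrary.

\begin{definition}
For terms $u,w$ with $j_u\ne j_w$, let $z_{uw}>0$ solve $a_uz^{j_u}=a_wz^{j_w}$. The \emph{critical cost} of the pair is $S_{uw}=a_uz_{uw}^{j_u+1}$. For $S>0$ define
\[
\Gamma(S)=\sum_{\{u,w\}:\,j_u\ne j_w}|j_u-j_w|\,\min\Bigl\{\frac{S}{S_{uw}},\frac{S_{uw}}{S}\Bigr\}^{\beta_{uw}},
\qquad \beta_{uw}=\Bigl|\frac1{j_u+1}-\frac1{j_w+1}\Bigr|.
\]
\end{definition}

The function $\Gamma$ depends only on the list of monomials. We have $1/(d(d+1))\le\beta_{uw}\le1$, and
\begin{equation}\label{eq:Gamma-int}
\int_0^\infty\Gamma(S)\frac{\mathrm dS}{S}=2\sum_{\{u,w\}:\,j_u\ne j_w}(j_u+1)(j_w+1)\le(d+1)^2k^2m^2.
\end{equation}

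\begin{theorem}\label{th:location}
In every routing game structure of type $J$ and at every demand $\mu$,
\[
1-\frac1{\PoA(\mu)}\le2\,\Gamma\bigl(\SC^*(\mu)\bigr).
\]
In particular, if $\PoA(\mu)\ge1+\delta$ with $0<\delta\le1$, then some critical cost satisfies
\[
\bigl|\log\SC^*(\mu)-\log S_{uw}\bigr|\le d(d+1)\log\frac{2dk^2m^2}{\delta}.
\]
\end{theorem}

Since $\Gamma$ vanishes at $0$ and at $\infty$, this implies that the PoA tends to $1$ in light and in heavy traffic, uniformly over demand patterns. If the constant is allowed to depend on the network, the method gives the best possible rate in heavy traffic. Let
\[
\gamma_J=\min_{i,j\in J,\ i<j}\frac{j-i}{(i+1)j}\ \ge\ \frac1{d^2}.
\]

\begin{theorem}\label{th:rate}
For each routing game structure of type $J$ there is a constant $A$ such that, at every demand $\mu$,
\[
\PoA(\mu)\le1+A\,\SC^*(\mu)^{-\gamma_J}\qquad\text{and}\qquad\PoA(\mu)\le1+A\,|\mu|^{-1/d^2}.
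\]
For the class of structures of type $\{0,\dots,d\}$, the exponent $1/d^2$ cannot be increased.
\end{theorem}

Both proofs use the following notation. Fix an equilibrium load $x$ and let $S=\SC(x)$. For each term put
\[
\tau_u=a_ux_u^{j_u},\qquad \xi_u=(S/a_u)^{1/(j_u+1)}.
\]
Thus $\xi_u$ is the load at which the term $u$ alone would account for the whole social cost. Since $a_ux_u^{j_u+1}\le S$,
\begin{equation}\label{eq:capacity}
x_u\le\xi_u,\qquad\tau_u\le S/\xi_u.
\end{equation}
Fix a total order $\prec$ on the terms along which $\xi_u$ is nondecreasing. If $j_u\neq j_w$, then $\xi_u=z_{uw}(S/S_{uw})^{1/(j_u+1)}$, and similarly for $\xi_w$. Therefore
\begin{equation}\label{eq:Gamma-w}
\Gamma(S)=\sum_w\Gamma_w,\qquad\text{where}\quad\Gamma_w=\sum_{u\succ w}|j_u-j_w|\frac{\xi_w}{\xi_u}.
\end{equation}

The next lemma says that, away from the critical costs, an equilibrium remains an approximate equilibrium when the degrees are given different weights.

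\begin{lemma}\label{le:exchange}
Let $x$ be an equilibrium load at demand $\mu$, let $S=\SC(x)$, and let $y\in\mathcal X_\mu$ satisfy $\SC(y)\le KS$ with $K\ge1$. Let $(\omega_j)_{j\in J}$ be nonnegative, with $|\omega_i-\omega_j|\le\Lambda|i-j|$. Then
\[
\sum_u\omega_{j_u}\tau_u(x_u-y_u)\le(1+K)\Lambda\,S\,\Gamma(S).
\]
\end{lemma}

\begin{proof}
Let $f$ be an equilibrium flow inducing $x$ and let $g$ be a feasible flow inducing $y$. For $p,q\in\routes^{(h)}$ with $\mu^{(h)}>0$, put $\chi_{pq}=f_pg_q/\mu^{(h)}$. The marginals of $\chi$ are $f$ and $g$, so the left-hand side equals $\sum_{p,q}\chi_{pq}D_{pq}$, where
\[
D_{pq}=\sum_{u\in p}\omega_{j_u}\tau_u-\sum_{u\in q}\omega_{j_u}\tau_u.
\]
Suppose that $\chi_{pq}>0$, and let $w$ be the first term in the order $\prec$ that lies on $p$ or on $q$. The equilibrium condition gives $\sum_{u\in p}\tau_u\le\sum_{u\in q}\tau_u$. Since $\omega_{j_w}\ge0$,
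\[
D_{pq}\le\sum_{u\in p}(\omega_{j_u}-\omega_{j_w})\tau_u-\sum_{u\in q}(\omega_{j_u}-\omega_{j_w})\tau_u
\le\Lambda\sum_{u\succ w}|j_u-j_w|\frac S{\xi_u}=\frac{\Lambda S\,\Gamma_w}{\xi_w}.
\]
Here we used \eqref{eq:capacity} and the cancellation of the terms common to $p$ and $q$. The pairs $(p,q)$ whose first term is $w$ have total mass at most $x_w+y_w$. This is at most $(1+K)\xi_w$, because $a_wy_w^{j_w+1}\le KS$. Summing over $w$ and using \eqref{eq:Gamma-w} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:location}]
Let $y$ be an optimum load. By convexity,
\[
\SC(x)-\SC(y)\le\sum_u(j_u+1)\tau_u(x_u-y_u).
\]
Apply Lemma~\ref{le:exchange} with $\omega_j=j+1$ and $K=\Lambda=1$, and divide by $S$. If $\PoA(\mu)\ge1+\delta$, it follows that $\Gamma(S)\ge\delta/4$. One of the at most $k^2m^2/2$ summands of $\Gamma(S)$ is then at least $\delta/(2k^2m^2)$, which gives the second assertion.
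\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Let $Z$ be the linear space of pairs $(\phi,\zeta)$, where $\phi\in\R^{\routes}$ sums to zero on each $\routes^{(h)}$ and $\zeta_e=\sum_{p\ni e}\phi_p$. If each coordinate is required to be nonnegative, nonpositive, or zero, we obtain one of finitely many polyhedral cones in $Z$. Fix a finite set of generators for each cone. Choose $\kappa\ge1$ so that $|\zeta_{e'}|\le\kappa|\zeta_e|$ for every generator and all edges $e,e'$ with $\zeta_e\ne0$. This constant does not depend on $\mu$.

Let $(f,x)$ be an equilibrium and $(g,y)$ an optimum. Using the cone given by the signs of $(g-f,y-x)$, write this vector as a sum $\sum_n(\phi^n,\zeta^n)$ of positive multiples of generators. Then $\sum_n|\zeta^n_u|=|y_u-x_u|$. Moreover, $\phi_p^n<0$ implies $f_p>0$, and hence
\[
\sum_u\tau_u\zeta_u^n=\sum_h\sum_{p\in\routes^{(h)}}\bigl(c_p(x)-\lambda^{(h)}\bigr)\phi_p^n\ge0.
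\]
We may ignore the indices $n$ for which $\zeta^n$ vanishes on every term. For any other $n$, let $w$ be the first term with $\zeta^n_w\ne0$. Then
\[
-\sum_u(j_u+1)\tau_u\zeta^n_u\le-\sum_u(j_u-j_w)\tau_u\zeta_u^n\le\kappa S\,\Gamma_w\frac{|\zeta^n_w|}{\xi_w}.
\]
With $b_w=|y_w-x_w|/\xi_w$, summation over $n$ gives
\begin{equation}\label{eq:first-order}
\sum_u(j_u+1)\tau_u(x_u-y_u)\le\kappa S\sum_w\Gamma_wb_w.
\end{equation}

Suppose that $S$ exceeds $1$ and all the critical costs. Then terms of higher degree come first in the order $\prec$, so $\Gamma_w=0$ when $j_w=0$. When $j=j_w\ge1$, the inequality $|z^j-x_w^j|\ge|z-x_w|^j$ for $z\ge0$ yields
\[
y_w^{j+1}-x_w^{j+1}-(j+1)x_w^j(y_w-x_w)=(j+1)\int_{x_w}^{y_w}(z^j-x_w^j)\dd z\ge|y_w-x_w|^{j+1}.
\]
Multiply by $a_w=S/\xi_w^{j+1}$, sum over the terms, and use \eqref{eq:first-order}. This gives
\[
1-\frac1{\PoA(\mu)}\le\sum_{w:\,j_w\ge1}\bigl(\kappa\Gamma_wb_w-b_w^{j_w+1}\bigr)\le\sum_{w:\,j_w\ge1}(\kappa\Gamma_w)^{(j_w+1)/j_w}.
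\]
Each nonzero summand of $\Gamma_w$ is a constant times $S^{-(j_w-i)/((i+1)(j_w+1))}$, for some $i<j_w$ in $J$. Hence the right-hand side is $O(S^{-\gamma_J})$. Since $\PoA\le d+1$, the first bound follows for these values of $S$, and then for all $S$ by enlarging $A$.

Some route carries a flow of at least $|\mu|/|\routes|$. So, for $|\mu|\ge1$, the ratio $S/|\mu|$ is bounded below by a positive constant, which gives the second bound. For $|\mu|<1$ it holds as soon as $A\ge d$. Optimality of the exponent is shown in Example~\ref{ex:rate}.
\end{proof}

\begin{remark}
For BPR costs we have $\gamma_J=1$, so the loss $\SC^*-\SO$ is bounded over the whole demand space. If every route contains a term of degree $d$, then $\SC^*(\mu)$ grows like $|\mu|^{d+1}$, and $\PoA(\mu)=1+O(|\mu|^{-(d+1)})$.
\end{remark}

\begin{example}\label{ex:rate}
Let one OD pair use two parallel links with costs $x^{d-1}$ and $x^d$. For large $z$, put $z'=z^{(d-1)/d}$ and give this pair the demand $z+z'$. The equilibrium loads are $z$ and $z'$. Moving the amount $\varepsilon z'$ from the second link to the first changes the social cost by
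\[
z^{d-1/d}\bigl(d\varepsilon-1+(1-\varepsilon)^{d+1}+o(1)\bigr)\qquad\text{as }z\to\infty.
\]
The limit of the parenthesis is negative for a small fixed $\varepsilon>0$. Add a second OD pair with demand $z^d$, on a separate link of cost $1$. Both $|\mu|$ and $\SC^*(\mu)$ now have order $z^d$. Hence $\PoA(\mu)-1$ has order at least $z^{-1/d}$, which is the order of $|\mu|^{-1/d^2}$.
\end{example}

\section{Oscillations under proportional demand}\label{se:oscillation}

From now on the demand is $\mu(t)=tr$ for $t>0$. We assume that all the rates $r^{(h)}$ are positive, since OD pairs with zero rate can be deleted.

\begin{definition}
Let $\TV(\PoA)$ be the total variation of $t\mapsto\PoA(tr)$ on $(0,\infty)$. We write $\Osc_J(m,H)$ for its supremum over all structures of type $J$ with at most $m$ edges and at most $H$ OD pairs, and over all $r$.

An interval $[t_1,t_2]\subset(0,\infty)$ is a \emph{$\delta$-peak} if it contains a point $t$ with
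\[
\PoA(tr)\ge\delta+\max\{\PoA(t_1r),\PoA(t_2r)\}.
\]
\end{definition}

A game with $N$ disjoint $\delta$-peaks has $\TV(\PoA)\ge2\delta N$. We compare these quantities with a geometric one.

\begin{definition}
A \emph{monotone path} in a finite set of nonvertical lines is a continuous piecewise affine function $\pi\colon\R\to\R$ whose graph lies in the union of the lines. Its \emph{segments} are its maximal affine pieces, and its \emph{turns} are the points where two segments meet. For real $n\ge1$, let $L_J(n)$ be the largest number of turns of a monotone path in a set of at most $n$ lines with slopes in $J$.
\end{definition}

\begin{theorem}\label{th:main}
There are constants $c,C,\delta>0$, depending only on $J$, such that the following hold for all $m\ge2$ and $H\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For one OD pair,
\[
c\,L_J(m/2)\le\Osc_J(m,1)\le C\,L_J(Cm).
\]
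\item For $H$ OD pairs,
\[
c\,m\min\{m,H\}\le\Osc_J(m,H)\le C\min\{m^2,\,L_J(CmH)\}.
\]
\item Unconstrained acyclic networks with at most $m$ edges attain $\TV(\PoA)\ge cm$ with one OD pair, and $\TV(\PoA)\ge cm^2$ with at most $m^2$ OD pairs. If $k\ge4$, they attain $\TV(\PoA)\ge cm^{3/2}$ with one OD pair.
\end{enumerate}
All these bounds also hold with the total variation replaced by the largest number of disjoint $\delta$-peaks.
\end{theorem}

The theorem becomes explicit through the following bound, which is proved in Appendix~\ref{se:missing}.

\begin{lemma}[\citealp{Dum05}]\label{le:paths}
$L_J(n)\le C\,n^{2-1/F_{k-1}}$, where $F_1=F_2=1$ and $F_{l+1}=F_l+F_{l-1}$.
\end{lemma}

\begin{corollary}
With constants depending only on $J$, and for $m\ge2$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $k\le3$, then $\Osc_J(m,H)=\Theta(m\min\{m,H\})$;
\item if $k=4$, then $\Osc_J(m,1)=\Theta(m^{3/2})$;
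\item for every $k$, $\Osc_J(m,1)=O(m^{2-1/F_{k-1}})$, whereas $\Osc_J(m,H)=\Theta(m^2)$ for $H\ge m$.
\end{enumerate}
\end{corollary}

\begin{remark}
\citet{CDS23} found that, near a phase transition, proportional multi-commodity demand behaves like a single commodity. Part (c) shows that the analogy fails globally: for every $J$, many commodities can produce polynomially more peaks than one commodity can with the same number of edges.
\end{remark}

\begin{remark}
The lower bounds in (i) and (ii) use restricted sets of routes. For unconstrained networks we claim only the lower bounds in (iii). The constructions of \citet{Mat91} and \citet{BRSSS04} are free to choose their slopes, so we do not use them to bound $L_J$ for a prescribed set of integers $J$.
\end{remark}

\section{Proof of Theorem~\ref{th:main}}\label{se:proof}

The upper bounds have two steps. We first bound the total variation by the amount of logarithmic demand over which no single degree dominates the potential. We then bound this amount in two ways: by Lemma~\ref{le:exchange}, and by rounding the equilibrium curve to a monotone path. The lower bounds come from games that behave like a two-link network at many different scales.

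\subsection{Upper bounds}

Write $t=\ee^s$, let $x$ be an equilibrium load at demand $tr$, and define
\[
v(s)=\log\frac{V(tr)}t,\qquad
\theta_j(s)=\frac1{V(tr)}\sum_{u:\,j_u=j}\frac{a_ux_u^{j+1}}{j+1}\quad(j\in J).
\]
The vector $\theta(s)$ is a probability vector. By strict convexity, $x_u$ is the same in all equilibria when $j_u\ge1$. It is then continuous in $t$, because limits of equilibria are equilibria. As the $\theta_j$ sum to $1$, all of them are well defined and continuous. Put
\[
M(s)=1-\max_j\theta_j(s),\qquad\mix=\int_\R M(s)\dd s.
\]
A tilde marks the corresponding objects of the marginal game.

By Lemma~\ref{le:basic}(c), $v$ is $\mathcal C^1$ and
\begin{equation}\label{eq:slope}
v'(s)=\frac{\SC^*(tr)}{V(tr)}-1=\sum_jj\,\theta_j(s)\in[0,d].
\end{equation}
For $\sigma\in\R$, the load $\ee^\sigma x$ is feasible at demand $\ee^\sigma tr$. Setting $\psi_s(\sigma)=\log\sum_j\theta_j(s)\ee^{j\sigma}$, we get
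\begin{equation}\label{eq:frozen}
\psi_s(\sigma)-\bigl(v(s+\sigma)-v(s)\bigr)=\log\frac{\Phi(\ee^\sigma x)}{V(\ee^\sigma tr)}\ge0.
\end{equation}
Furthermore, $\psi_s(\sigma)+\psi_s(-\sigma)=\log\sum_{i,j}\theta_i\theta_j\cosh((i-j)\sigma)$ and $M\le\sum_{i\ne j}\theta_i\theta_j\le2M$. Hence
\begin{equation}\label{eq:cosh}
\log\bigl(1+(\cosh\sigma-1)M(s)\bigr)\le\psi_s(\sigma)+\psi_s(-\sigma)\le2\bigl(\cosh(d\sigma)-1\bigr)M(s).
\end{equation}
Finally, for $\sigma>0$ and $a<b$, second differences telescope:
\begin{equation}\label{eq:telescope}
\int_a^b\bigl(v(s+\sigma)+v(s-\sigma)-2v(s)\bigr)\dd s
=\int_0^\sigma\!\!\int_0^\sigma\bigl(v'(b+z-z')-v'(a+z-z')\bigr)\dd z\dd z'.
\end{equation}

\begin{lemma}\label{le:variation}
$\TV(\PoA)\le C(1+\mix+\widetilde\mix)$.
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. Bound the integrand on the left of \eqref{eq:telescope} by \eqref{eq:frozen} and \eqref{eq:cosh}, divide by $\sigma^2$, and let $\sigma\to0$. This gives $v'(b)-v'(a)\le d^2\int_a^bM$. So the positive variation of $v'$ is at most $d^2\mix$. Since $0\le v'\le d$,
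\begin{equation}\label{eq:TV-slope}
\TV(v')\le d+2d^2\mix,
\end{equation}
and the same holds in the marginal game.

Let $D=v-\tilde v$. Lemma~\ref{le:basic} and \eqref{eq:slope} give $|D|\le\log(d+1)$ and
\begin{equation}\label{eq:logPoA}
\log\PoA=\log(1+v')+D.
\end{equation}
Integration by parts on bounded intervals yields
\[
\int_\R(D')^2\le\log(d+1)\bigl(2d+\TV(D')\bigr)\le C(1+\mix+\widetilde\mix).
\]
At a given $s$, let $i$ and $i'$ maximize $\theta_j$ and $\tilde\theta_j$, respectively. By \eqref{eq:slope}, $|D'-(i-i')|\le d(M+\widetilde M)$. We distinguish three cases.
\begin{itemize}
\item If $i=i'$, then $|D'|\le d(M+\widetilde M)$.
\item If $d(M+\widetilde M)>1/2$, then $|D'|\le d\le2d^2(M+\widetilde M)$.
\item Otherwise $|D'|\ge1/2$, so that $|D'|\le2(D')^2$.
\end{itemize}
It follows that
\begin{equation}\label{eq:TV-D}
\int_\R|D'|\le C(1+\mix+\widetilde\mix).
\end{equation}
Now \eqref{eq:TV-slope}--\eqref{eq:TV-D} bound the total variation of $\log\PoA$. This suffices, since $\PoA\le d+1$.
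\end{proof}

\begin{lemma}\label{le:quadratic}
$\mix\le Cm^2$.
\end{lemma}

\begin{proof}
Fix $s$, and let $S=\SC^*(tr)$ and $\sigma=\pm1$. Choose $y\in\mathcal X_{tr}$ so that $\ee^\sigma y$ is an equilibrium load at demand $\ee^\sigma tr$. Multiplying a load vector by $\ee^{\pm1}$ changes $\Phi$ by a factor of at most $\ee^{d+1}$. So $S$, $\SC(y)$, $V(tr)$ and $V(\ee^\sigma tr)$ agree up to factors that depend only on $J$. Convexity of $\Phi$ and Lemma~\ref{le:exchange}, with $\omega_j=\ee^{(j+1)\sigma}$, give
\[
\Phi(\ee^\sigma x)-V(\ee^\sigma tr)\le\sum_u\ee^{(j_u+1)\sigma}\tau_u(x_u-y_u)\le C\,S\,\Gamma(S).
\]
Thus the quantity in \eqref{eq:frozen} is at most $C\Gamma(S)$. Also $\Gamma(S)\le(d+1)\Gamma(V(tr))$, because $\beta_{uw}\le1$. Adding the inequalities for $\sigma=\pm1$ and using \eqref{eq:cosh}, we obtain
\[
\tfrac14M(s)\le v(s+1)+v(s-1)-2v(s)+C\,\Gamma\bigl(V(\ee^sr)\bigr).
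\]
By \eqref{eq:telescope}, the second difference has integral at most $d$ over any bounded interval. The derivative of $s\mapsto\log V(\ee^sr)$ is at least $1$, so by \eqref{eq:Gamma-int} the last term has integral at most $Cm^2$.
\end{proof}

The next lemma shows that a degree $j$ can have a substantial share of the potential only when the graph of $v$ is near one of at most $mH$ lines of slope $j$.

\begin{lemma}\label{le:envelope}
There are functions $\Psi_j\colon\R\to\R_+$, $j\in J$, with $\sum_j\int_\R\Psi_j\le CmH$, such that for all real $s,\alpha,\alpha'$,
\begin{equation}\label{eq:envelope}
\theta_j(s)\le\Psi_j\bigl(v(s)-js\bigr),\qquad\Psi_j(\alpha')\le\ee^{|\alpha-\alpha'|}\,\Psi_j(\alpha).
\end{equation}
\end{lemma}

\begin{proof}
Fix an equilibrium flow at demand $tr$, with social cost $S$. For a term $u$ of degree $j$, let $x_u^{(h)}$ be the load due to OD pair $h$, and put $\rho=tr^{(h)}/\xi_u$. Since $x_u^{(h)}\le tr^{(h)}$, \eqref{eq:capacity} gives $\tau_ux_u^{(h)}\le S\rho$. If $x_u^{(h)}>0$, then $\tau_u\le\lambda^{(h)}\le S/(tr^{(h)})$, and \eqref{eq:capacity} also gives $\tau_ux_u^{(h)}\le S/\rho$. Therefore
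\[
\tau_ux_u^{(h)}\le S\,\ee^{-|\log\rho|}.
\]
With $\alpha_{u,h}=\log a_u+(j+1)\log r^{(h)}$ we have
\[
(j+1)\log\rho=\alpha_{u,h}-\bigl(v(s)-js\bigr)-\log\bigl(S/V(tr)\bigr),
\]
and $1\le S/V(tr)\le d+1$. Summing over $u$ and $h$ shows that we may take
\[
\Psi_j(\alpha)=(d+1)^2\sum_{u:\,j_u=j}\ \sum_h\exp\Bigl(-\frac{|\alpha-\alpha_{u,h}|}{d+1}\Bigr).\qedhere
\]
\end{proof}

Conditions \eqref{eq:slope} and \eqref{eq:envelope} describe a fractional monotone path, which may follow several slopes at once. The following lemma rounds it to a true one.

\begin{lemma}\label{le:rounding}
Let $\theta$ be a continuous map from $\R$ to the probability vectors on $J$, and let $v'=\sum_jj\theta_j$. Suppose that \eqref{eq:envelope} holds for nonnegative functions with $\sum_j\int_\R\Psi_j\le n$, where $n\ge1$. Then
\[
\int_\R\bigl(1-\max_j\theta_j\bigr)\le1+L_J(Cn).
\]
\end{lemma}

\begin{proof}
Put $\gamma=1/(2dk^2)$, $B=4d+1$ and $K=2kB$. We use a further constant $\eta\in(0,1)$, which will be taken small in terms of $J$. No other constant in the proof depends on $\eta$.

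\smallskip\noindent\emph{Step 1: the lines.}
For each $j$, take the lines $s\mapsto\alpha+js$ for which $\int_{-\infty}^\alpha\Psi_j$ is a positive integer multiple of $\eta$. Each $\Psi_j$ is either identically zero or positive everywhere. So this defines a set $\mathcal A$ of at most $n/\eta$ lines, with the following property.
\begin{itemize}
\item[$(*)$] Every compact interval over which $\Psi_j$ has integral at least $\eta$ contains the intercept of a line of $\mathcal A$ with slope $j$.
\end{itemize}
Let $N$ be a positive integer smaller than the integral in the statement. It suffices to find a monotone path in $\mathcal A$ with at least $N$ turns.

\smallskip\noindent\emph{Step 2: windows.}
Call a compact interval $I$ a \emph{window} if $\min_j\int_I(1-\theta_j)=1$. This minimum is continuous in the endpoints of $I$, and it is at least $\int_I(1-\max_j\theta_j)$. Starting far enough to the left, we can therefore find $N$ consecutive windows.

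Fix one of them, $I=[a,b]$, and put $T_j=\int_I\theta_j$. Let $i$ and $i'$ index the largest and second largest of these numbers. Then
\[
\sum_{j\ne i}T_j=1,\qquad T_i\ge T_{i'}\ge\frac1k,\qquad T_i\ge\frac{|I|}k.
\]
The line $\ell(s)=v(a)+i(s-a)$ satisfies $|v-\ell|\le d$ on $I$.

Let $U=\{j:T_j\ge\gamma\}$, which contains $i$ and $i'$. Write each $j\notin U$ as $j=(1-\omega)i+\omega i'$, where $|\omega|\le d$ and $|1-\omega|\le d$. Add $(1-\omega)T_j$ to $T_i$ and $\omega T_j$ to $T_{i'}$. In total these two numbers change by at most $kd\gamma=1/(2k)$ each. We obtain durations $(T'_j)_{j\in U}$ with
\[
T'_j\ge\gamma,\qquad\sum_{j\in U}T_j'=|I|,\qquad\sum_{j\in U}jT_j'=v(b)-v(a),\qquad\sum_{j\in U\setminus\{i\}}T_j'\le2.
\]
We will construct a continuous piecewise affine function $\pi$ on $I$ that starts at $v(a)$ and has slope $j$ for a total time $T'_j$, for each $j\in U$. Any such function ends at $v(b)$, satisfies $|\pi-\ell|\le2d$, and has a turn in the interior of $I$.

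\smallskip\noindent\emph{Step 3: the path in one window.}
If $|I|\le K$, let $\pi$ use each slope of $U$ once, in any order.

Suppose that $|I|>K$. We claim that for each $j\in U\setminus\{i\}$ there is a line of $\mathcal A$ with slope $j$ that crosses $\ell$ at some $s_j\in I$, such that the points $s_j$, $a$ and $b$ are at mutual distances at least $B$.

Choose these lines one at a time. When $s_j$ is to be chosen, the forbidden part $E$ of $I$ has measure at most $2(k-1)B$, and $I\setminus E$ is a union of fewer than $k$ compact intervals. By \eqref{eq:envelope}, the function $\varphi(s)=\Psi_j(\ell(s)-js)$ satisfies
\[
\int_I\varphi\ge\ee^{-d}T_j\ge\ee^{-d}\gamma,\qquad\varphi(s')\le\ee^{d|s-s'|}\varphi(s).
\]
Divide $I$ into intervals with lengths between $K$ and $2K$. On each of them $\varphi$ varies by a factor of at most $\ee^{2dK}$, and the part outside $E$ has measure at least $2B$. Hence $\int_{I\setminus E}\varphi\ge c$, and $\varphi$ has integral at least $c/k$ over some component of $I\setminus E$. The map $s\mapsto\ell(s)-js$ has slope $i-j$, with $|i-j|\ge1$. So $\Psi_j$ has integral at least $c/k$ over the image of this component. For small $\eta$, property $(*)$ provides the required line, and the claim is proved.

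Let $\pi$ start with slope $i$ and visit the chosen lines in the order of the points $s_j$. When it meets the line of slope $j$, it follows this line for the time $T_j'$ and then resumes slope $i$. Its vertical distance from $\ell$ never exceeds $2d$, so the piece of slope $j$ lies over $[s_j-2d,s_j+2d]$. By the choice of $B$, the construction is consistent and all pieces of slope $i$ have length at least $1$.

\smallskip\noindent\emph{Step 4: every piece is close to a line.}
In both cases all pieces have length at least $\gamma$. We show that each is within vertical distance $\gamma/5$ of a parallel line of $\mathcal A$. This holds by construction if $|I|>K$ and the slope differs from $i$.

For any other piece, of slope $j$, there is a point $s\in I$ with $\theta_j(s)\ge T_j/|I|\ge\gamma/K$. The intercept $\alpha$ of the piece differs from $v(s)-js$ by at most $3d$ if $j=i$, and by at most $3d+dK$ if $|I|\le K$. By \eqref{eq:envelope}, $\Psi_j\ge c$ on $[\alpha,\alpha+\gamma/5]$. For small $\eta$, property $(*)$ gives the line.

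\smallskip\noindent\emph{Step 5: conclusion.}
Concatenate the functions built on the $N$ windows. The result is continuous and has at least $N$ turns. Each of its maximal affine pieces has length at least $\gamma$ and is within $\gamma/5$ of a parallel line of $\mathcal A$. Replace each piece by such a line. Consecutive slopes differ by at least $1$, so the abscissa of each turn moves by at most $2\gamma/5$, and the turns keep their strict order. Extending the first and last pieces to infinity gives a monotone path in $\mathcal A$ with at least $N$ turns.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{th:main}]
Lemmas~\ref{le:quadratic}--\ref{le:rounding} give
\[
\mix\le\min\{Cm^2,\,1+L_J(CmH)\}.
\]
The same bound holds for $\widetilde\mix$, because the marginal game has type $J$. Now apply Lemma~\ref{le:variation}, noting that $L_J(n)\ge1$ for $n\ge2$. The number of disjoint $\delta$-peaks is at most $\TV(\PoA)/(2\delta)$.
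\end{proof}

\subsection{Lower bounds}

We consider families of games on a fixed network, indexed by a large parameter $R$. Each edge has either cost zero or cost $\ee^{R\alpha_e}x^{j_e}$, with $j_e\in J$. The rates are $r^{(h)}=\ee^{R\rho_h}$. To an edge $e$ of nonzero cost and an OD pair $h$ we attach the line
\[
\ell_{e,h}(s)=\alpha_e+(j_e+1)\rho_h+j_es.
\]
At a point $(s,y)$ of the plane, we call $e$ \emph{low}, \emph{level}, or \emph{high} for $h$ according as $\ell_{e,h}(s)$ is smaller than, equal to, or larger than $y$. Edges of cost zero are always low. With one OD pair we take $\rho_h=0$, so that an edge cost is specified by its line.

\begin{definition}
The point $(s,y)$ is a \emph{switch} if there are an OD pair $h$ and two edges $e,e'$, level for $h$ and with $j_e\ne j_{e'}$, such that:
\begin{enumerate}[label=\textup{(S\arabic*)}]
\item every other OD pair has a route all of whose edges are low for that pair;
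\item every route of $h$ contains $e$, $e'$, or an edge that is high for $h$;
\item $h$ has a route whose only edge that is not low is $e$, and a route whose only edge that is not low is $e'$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{le:switch}
There is a $\delta>0$, depending only on $J$, with the following property. If a family has $N$ switches with distinct abscissas, then for all large $R$ the game has $N$ disjoint $\delta$-peaks.
\end{lemma}

\begin{proof}
For $i\ne j$ in $J$, let $V_{ij}(z)$ and $P_{ij}(z)$ be the minimum potential and the PoA of two parallel links with costs $x^i$ and $x^j$, at demand $z$. At $z=2$ the loads $(1,1)$ form an equilibrium. They are not optimal, because the marginal costs $i+1$ and $j+1$ differ. Hence $\delta=\frac12\min_{i\ne j}(P_{ij}(2)-1)$ is positive. By Theorem~\ref{th:location}, there are $0<z_-<2<z_+$ such that $P_{ij}(z_\pm)<1+\delta/2$ for all $i\ne j$.

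Let $(s,y)$ be a switch, with $h,e,e'$ as in the definition, and put $i=j_e$ and $j=j_{e'}$. We claim that, for each fixed $z>0$,
\begin{equation}\label{eq:limit}
\lim_{R\to\infty}\PoA(z\ee^{Rs}r)=P_{ij}(z).
\end{equation}
Write the load of an OD pair $g$ on an edge $b$ as $\ee^{R(s+\rho_g)}z_{b,g}$, so that $0\le z_{b,g}\le z$. For each edge $b$ of nonzero cost,
\begin{equation}\label{eq:scaled}
\frac{x_b\,c_b(x_b)}{\ee^{R(s+y)}}=\Bigl(\sum_gz_{b,g}\exp\frac{R(\ell_{b,g}(s)-y)}{j_b+1}\Bigr)^{j_b+1}.
\end{equation}
The exponential factor tends to $0$, equals $1$, or tends to $\infty$ according as $b$ is low, level, or high for $g$.

Let $V_R(z)=\ee^{-R(s+y)}V(z\ee^{Rs}r)$. Using only the routes in (S1) and (S3), we get $\limsup_RV_R(z)\le V_{ij}(z)$. So the quantities \eqref{eq:scaled} stay bounded at equilibrium, which forces $z_{b,h}\to0$ for every edge $b$ that is high for $h$. By (S2), $z_{e,h}+z_{e',h}\ge z-o(1)$. The contributions of $e$ and $e'$ then give $\liminf_RV_R(z)\ge V_{ij}(z)$. The same argument shows that $\ee^{-R(s+y)}\SO(z\ee^{Rs}r)$ tends to the optimum social cost of the two links.

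When differentiable convex functions converge pointwise on an open interval to a differentiable function, their derivatives converge too \citep[Theorem~25.7]{Roc70}. By Lemma~\ref{le:basic}(c), $\ee^{-R(s+y)}\SC^*(z\ee^{Rs}r)=zV_R'(z)$ therefore tends to the equilibrium social cost of the two links. This proves \eqref{eq:limit}.

Applying \eqref{eq:limit} at $z_-$, $2$ and $z_+$ shows that $[z_-\ee^{Rs},z_+\ee^{Rs}]$ is a $\delta$-peak for large $R$. For distinct abscissas $s$ these intervals are eventually disjoint.
\end{proof}

It remains to construct families with many switches. Two parallel links of different degrees have one switch. After adjusting $c$, this covers all cases in which $m$, or $L_J(m/2)$ in part (i), is bounded in terms of $J$.

We will use \emph{chain networks}. Given $n$ edges of nonzero cost, place each in parallel with an edge of cost zero, and connect these $n$ pairs in series. The network has $2n$ edges, and its end-to-end paths correspond to the subsets of the $n$ given edges. Thus any nonempty family of nonempty subsets can serve as a set of routes.

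\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}\,\textup{(i)}]
Let $\pi$ be a monotone path with $N=L_J(m/2)$ turns, in lines $\ell_1,\dots,\ell_n$ with $n\le m/2$. A small perturbation of the intercepts preserves the order of the turns, so we may assume that no three lines meet at a point. The slope cannot increase at $k$ consecutive turns. Hence it decreases at $\lfloor N/k\rfloor$ turns or more.

Build a chain network with one edge for each line and one OD pair, whose routes are the sets
\[
p_s=\{e:\ell_e(s)\le\pi(s)\},\qquad s\in\R.
\]
Following \citet{Ovc02}, we observe that for all $s,s'$ some $e\in p_s$ satisfies $\ell_e(s')\ge\pi(s')$. This is clear if $s=s'$, and by reflection we may assume $s<s'$. Consider the chord of $\pi$ from $s$ to $s'$. If the segment immediately to the right of $s$ is at least as steep as the chord, its line has the required property. Otherwise $\pi$ drops below the chord, and we take the line of the segment along which it first returns to the chord.

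Let $(s',y')$ be a turn at which the slope decreases, from the line of $e$ to the line of $e'$. These are the only level edges at this point, so the observation gives (S2). For $s$ slightly smaller than $s'$, the route $p_s$ consists of $e$ and low edges. For $s$ slightly larger, it consists of $e'$ and low edges. This gives (S3), and (S1) is void. So each such turn is a switch, and Lemma~\ref{le:switch} applies.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:main}\,\textup{(ii)}]
Fix $i<j$ in $J$, and let $n=\lfloor m/6\rfloor\ge1$, $H'=\min\{n,H\}$ and $\varepsilon=1/(4n)$. Take edges $e_a$ of degree $i$ and edges $e'_b$ of degree $j$, with
\[
\alpha_{e_a}=(i+1)(2+\varepsilon)a\quad(1\le a\le n),\qquad
\alpha_{e'_b}=(j+1)(-2+\varepsilon)b\quad(1\le b\le2n).
\]
Place them in a chain network, which has $6n$ edges. For $h=1,\dots,H'$, let OD pair $h$ have $\rho_h=h$. Its routes are obtained by choosing one of the edges $e_a$ and $e'_{a+h}$ for each $a=1,\dots,n$.

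Consider the $nH'$ index pairs $(a,b)$ with $1\le a\le n$ and $1\le b-a\le H'$. For $h=b-a$, the two lines of such a pair are
\[
\ell_{e_a,h}(s)=(i+1)(a+b+\varepsilon a)+is,\qquad
\ell_{e'_b,h}(s)=(j+1)(-a-b+\varepsilon b)+js.
\]
Order the index pairs lexicographically by $(a+b,a)$. Along this order the first intercept increases strictly and the second decreases strictly. So the points at which the two lines of a pair cross have distinct abscissas.

At the crossing point of a pair, every earlier pair has its first edge low, and every later pair has its second edge low, each for its own OD pair. Conditions (S1)--(S3) follow. We have found $nH'$ switches, and Lemma~\ref{le:switch} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\,\textup{(iii)}]
With $H'=1$, the preceding game is realized by $n$ two-link networks in series, with all paths allowed. This gives the bound $cm$.

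Next take $H'=n$, and give each index pair $(a,b)$ its own OD pair $(O_a,D_b)$, with $\rho=b-a$. Use two further vertices $X$ and $Y$. Let $e_a$ lead from $O_a$ to $X$, let $e_b'$ lead from $Y$ to $D_b$, and add edges $O_a\to Y$ and $X\to D_b$ of cost zero. This acyclic network has $6n$ edges. There are exactly two paths from $O_a$ to $D_b$, one through $e_a$ and one through $e'_b$. The same $n^2$ points are switches, which gives the bound $cm^2$.

Finally, let $j_0<j_1<j_2<j_3$ belong to $J$, and let $n=\lfloor\sqrt{m/6}\rfloor\ge2$. Consider the points
\[
Q_{ab}=b\,(1,j_1)+a(d+1)n\,(1,j_2),\qquad1\le a,b\le n.
\]
Their abscissas are distinct. The points with a given $a$ lie on a line $\ell_a$ of slope $j_1$, and those with a given $b$ lie on a line $\ell_b'$ of slope $j_2$. The slope between two points with different $a$ differs from $j_2$ by less than $1$. So all slopes between these points lie strictly between $j_0$ and $j_3$.

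A \emph{gate} for $(a,b)$ is a path of two new edges, whose lines have slopes $j_0$ and $j_3$ and pass through $Q_{ab}-(0,\eta)$. Fix $\eta>0$ small. At $Q_{ab}$ both edges of the gate are low. At each of the points to its right the steeper edge is high, and at each of the points to its left the other edge is high. These strict inequalities persist in small neighborhoods of the $n^2$ points, which we take to have disjoint projections on the horizontal axis.

The network has an origin $O$, a destination $D$, and three layers of vertices $X_a$, $Y_l$, $Z_b$, with $1\le a,l,b\le n$. For a small $\varepsilon>0$, it contains:
\begin{itemize}
\item for each $(a,b)$, a gate for $(a,b)$ from $O$ to $X_a$, and another from $Z_b$ to $D$;
\item for each $(a,l)$, an edge $X_a\to Y_l$ with line $\ell_a+l\varepsilon$;
\item for each $(l,b)$, an edge $Y_l\to Z_b$ with line $\ell_b'-l\varepsilon$.
\end{itemize}
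The network is acyclic and has $6n^2$ edges. All paths from $O$ to $D$ are allowed.

For $1\le l<n$, consider the point at which $\ell_a+(l+1)\varepsilon$ crosses $\ell_b'-l\varepsilon$. If $\varepsilon$ is small, it lies in the chosen neighborhood of $Q_{ab}$. A route with no high edge at this point must use the two gates for $(a,b)$, and so it passes through $X_a\to Y_{l'}\to Z_b$ for some $l'$. The first of these two edges is high if $l'>l+1$, and the second is high if $l'<l$. For $l'=l$ the first is low and the second is level. For $l'=l+1$ the first is level and the second is low. Hence the point is a switch.

These $n^2(n-1)$ switches have distinct abscissas. Lemma~\ref{le:switch} gives the bound $cm^{3/2}$.
\end{proof}

\appendix

\section{Missing proofs}\label{se:missing}

\begin{proof}[Proof of Lemma~\ref{le:basic}]
Part (a) follows from $\Phi\le\SC\le(d+1)\Phi$. Part (b) holds because $\SC$ is the potential of the marginal game. For (c), $V(tr)$ is the minimum of a convex function under constraints that are linear in $(f,t)$, so it is convex in $t$. If $x$ is an equilibrium load at $tr$, then $V(t'r)\le\Phi(t'x/t)$ for all $t'>0$, with equality at $t'=t$. A convex function touched from above by a differentiable function is differentiable at the point of contact, with the same derivative. Here this derivative is $\SC(x)/t$. A differentiable convex function is $\mathcal C^1$.
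\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:paths}]
The argument follows the idea of \citet{Dum05} of counting crossings in vertical strips. A \emph{subpath} is a sequence of consecutive segments of a monotone path $\pi$. Its \emph{weight} is the number of pairs of lines that cross over the interior of its domain. The weights of disjoint subpaths of a given subpath add up to at most the weight of the latter.

Suppose that all slopes of a subpath lie in $[i,j]$, with $i<j$. Then $\pi(s)-is$ is nondecreasing and $\pi(s)-js$ is nonincreasing along it. This has two consequences. Distinct segments of slope $i$ lie on distinct lines, and so do distinct segments of slope $j$. Moreover, the lines of a segment of slope $i$ and of a segment of slope $j$ cross between interior points of these two segments. So, if there are $p$ segments of one extreme slope and $q$ of the other, the weight is at least $pq$.

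Put $\nu_l=F_{l+1}-1$, so that $\nu_0=\nu_1=0$ and $\nu_l=\nu_{l-1}+\nu_{l-2}+1$. We claim that a subpath of weight $W$, with slopes in a set of $l$ values, has at most
\[
C_l\,(R^{\nu_l}+W/R)
\]
segments for every $R\ge1$, where $C_l$ depends only on $l$. This is trivial for $l\le1$. For $l\ge2$, let $q\le p$ be the numbers of segments with the two extreme slopes of the set.

If $q\le R^{\nu_{l-2}+1}$, delete the $q$ segments. At most $q+1$ subpaths remain, with slopes in a set of $l-1$ values. By induction the number of segments is at most
\[
q+C_{l-1}\bigl((q+1)R^{\nu_{l-1}}+W/R\bigr),
\]
which has the required form. Otherwise $1<p\le W/q\le WR^{-\nu_{l-2}-1}$. Deleting the segments of both extreme slopes then gives the bound
\[
2p+C_{l-2}\bigl(3pR^{\nu_{l-2}}+W/R\bigr)\le(2+4C_{l-2})\,W/R.
\]
This proves the claim.

A monotone path in at most $n$ lines has weight at most $n^2$, and at most $n$ of its segments have slope $\min J$ or $\max J$. Delete them and apply the claim with $l=k-2$. The total number of segments is at most
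\[
n+C_{k-2}\bigl((n+1)R^{F_{k-1}-1}+n^2/R\bigr).
\]
Taking $R=n^{1/F_{k-1}}$ completes the proof.
\end{proof}

\section{List of symbols}\label{se:symbols}

\begin{tabular}{p{.2\textwidth}p{.72\textwidth}}
$a_u$, $j_u$, $\tau_u$ & coefficient, degree, and equilibrium value of the term $u$\\
$F_l$ & Fibonacci numbers\\
$H$, $m$ & numbers of OD pairs and of edges\\
$J$, $k$, $d$ & set of degrees, its size, and its maximum\\
$L_J(n)$ & most turns of a monotone path in $n$ lines with slopes in $J$\\
$M$, $\mix$ & $1-\max_j\theta_j$ and its integral\\
$\Osc_J(m,H)$ & worst total variation of the PoA under proportional demand\\
$r$, $\mu$ & vector of rates and demand vector\\
$S_{uw}$ & critical cost of the terms $u$ and $w$\\
$\SC^*$, $\SO$ & equilibrium and optimum social costs\\
$v(s)$ & $\log V(\ee^sr)-s$\\
$\Gamma$ & measure of proximity to the critical costs\\
$\theta_j$ & share of degree $j$ in the potential at equilibrium\\
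$\xi_u$ & load at which the term $u$ accounts for the whole social cost\\
$\Phi$, $V$ & potential and its minimum value
\end{tabular}

\end{document}
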